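# Counting the Knobs: How Close Control-Affine Potentials Can Come to the Optimal Transport Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How many control parameters does it take to drive an overdamped system at the cost set by optimal transport? The geodesic-counterdiabatic protocols of Zhong and DeWeese achieve this cost when the controls are sufficiently expressive, as they are for harmonic traps. We determine how far this extends for control-affine potentials with finitely many smooth controls, even controls tailored to the task.

On a flat torus of any dimension, no such family reaches the bound between any two distinct smooth equilibria, and thermodynamic length always exceeds Wasserstein distance. If the end potentials are analytic and the stiffness is kept bounded, the number of controls needed to come within $\varepsilon$ of the bound is of order $\ln(1/\varepsilon)$, from both above and below.

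On $\mathbb R^d$, for analytic end potentials, we classify the tasks that finitely many controls perform at the optimal transport cost. Their transport maps are all affine. An analytic family that achieves this cost at a finite duration for an open set of endpoints must be harmonic, apart from decoupled coordinates. The obstruction in both settings is a caustic that would form if the optimal motion were continued outside the time span of the protocol.

## 1. Introduction

How many knobs must an experimenter turn to move a Brownian particle as cheaply as physics allows?

If the potential can be reshaped at will, the least work is given by optimal transport [4]. In practice one has a few fields of fixed shape and adjustable strength. Zhong's thesis [1], following [2], connects the two settings. It identifies the Sivak–Crooks friction metric [5] with the optimal transport metric restricted to the accessible equilibria, and it builds protocols from a geodesic and a counterdiabatic term.

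These protocols attain the full-control optimum provided that the controls can represent the optimal transport potential at every instant. The proviso holds for the harmonic traps of Schmiedl and Seifert [6]. It fails for the linearly biased double well of [3], and one might hope to repair this with a few well-chosen extra controls.

Several studies bear on that hope. Blaber and Sivak found numerically that a second control greatly improves barrier crossing [7]. Kolchinsky and Wolpert bounded the work under structural constraints on the driving [8], and Klinger and Rotskoff related imperfect control to speed and accuracy [9]. Most recently, Sawchuk and Sivak described the cost of a constraint as the excess geodesic length of a control submanifold [10]. To our knowledge, it has not been determined which tasks can be performed at no extra cost by *some* finite set of controls, or how fast that cost can fall as controls are added.

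Our answer rests on the fact that optimally transported particles move along straight lines. When extended in time, these lines cross, and the optimal potential becomes singular along a moving front. A finite sum of fixed shapes with time-dependent strengths can be singular only at fixed places or fixed times. The front never appears during the protocol, but we show that it leaves a quantitative trace in the Taylor coefficients of the optimal force.

### 1.1 Problem setup

The configuration space is a flat torus $\mathbb T^d$ or $\mathbb R^d$, with mobility and $k_{\rm B}T$ set to one. A **task** consists of a duration $\tau\in(0,\infty]$ and smooth potentials $U_i,U_f$ whose Boltzmann densities $\rho_i\ne\rho_f$ have finite second moments. It is **analytic** if $U_i$ and $U_f$ are real-analytic.

A **family with $m\ge1$ controls** has the control-affine form used in [1],
$$U_\lambda=U_{\rm fixed}+\sum_{\mu=1}^m\lambda^\mu U_\mu ,\tag{1}$$
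with smooth $U_{\rm fixed},U_\mu$, and contains $U_i$ and $U_f$ up to constants. The shapes may be chosen with full knowledge of the task.

Use the rescaled time $s\in[0,1]$, and put $\theta=1/\tau$ and $U_s=U_{\lambda(s)}$. The Fokker–Planck equation becomes
$$\partial_s\rho_s+\nabla\cdot(\rho_sv_s)=0,\qquad \nabla U_s=-\nabla\ln\rho_s-\theta v_s,\qquad\rho_0=\rho_i.\tag{2}$$

For finite $\tau$, a **protocol** is a bounded measurable $\lambda(s)$, with jumps allowed, together with weakly continuous probability densities solving (2). Its excess work and the full-control minimum are [1]
$$W_{\rm ex}=\theta\int_0^1\!\!\int\rho_s|v_s|^2+D_{\rm KL}(\rho_1|\rho_f),\qquad W_{\rm OT}=\min_\rho\big[\theta\,\mathcal W_2^2(\rho_i,\rho)+D_{\rm KL}(\rho|\rho_f)\big].\tag{3}$$

For $\tau=\infty$, a protocol is a piecewise smooth path of equilibria ending at $\rho_f$, and $v_s$ is the gradient field solving (2). By [2], its action $\iint\rho_s|v_s|^2$ is the friction-tensor action. The infimum of this action is the squared thermodynamic length $\mathcal T^2$.

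The **gap** of a protocol is
$$G=\tau\,(W_{\rm ex}-W_{\rm OT})\quad(\tau<\infty),\qquad G=\int_0^1\!\!\int\rho_s|v_s|^2-\mathcal W_2^2(\rho_i,\rho_f)\quad(\tau=\infty).$$
A family is **sufficient** for the task if $\inf G=0$ over its protocols.

Writing $D^2$ for the Hessian, define the **stiffness** $K$ of a protocol by
$$K^2=1+\int_0^1\sup_B\big(|\nabla U_s|^2+|D^2U_s|^2\big)\,ds.$$
Here $B$ is the whole torus, or a ball in $\mathbb R^d$.

Finally, let $\rho_1^*$ be the minimizer in (3), or $\rho_f$ when $\tau=\infty$. Let $T$ be the optimal transport map from $\rho_i$ to $\rho_1^*$.

### 1.2 Main results and outline

**Theorem 1 (torus).** Fix a task on $\mathbb T^d$, $d\ge1$.

(a) No family is sufficient. Thus $\inf W_{\rm ex}>W_{\rm OT}$ in every family when $\tau<\infty$, and $\mathcal T>\mathcal W_2$ when $\tau=\infty$.

(b) If the task is analytic, there are positive constants $c,C,K_0$, depending only on the task, such that every protocol in every family with $m$ controls satisfies
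$$G\ \ge\ e^{-Cm}/K^2.\tag{4}$$
Conversely, for every $m\ge4$, some family with at most $m$ controls has a protocol with $K\le K_0$ and $G\le Ce^{-cm}$.

Under any fixed stiffness budget of at least $K_0$, reaching $G\le\varepsilon$ for an analytic task therefore takes $\Theta(\ln(1/\varepsilon))$ controls.

**Theorem 2 (Euclidean space).** Fix an analytic task on $\mathbb R^d$.

(a) A sufficient family exists if and only if all three of the following hold:

- $T(y)=y+H(y-y_0)+b$, with $H$ symmetric and $Hb=0$;
- $U_i$ is a polynomial in the coordinates along the range of $H$, with coefficients depending on the remaining coordinates;
- $p(b\cdot\nabla)U_i=0$ for some nonzero polynomial $p$.

(b) If $d=1$ and $T$ is not affine, then (4) holds, with $B$ an interval depending only on the task.

**Corollary 3.** Fix $\tau<\infty$. Suppose that a family of analytic potentials on $\mathbb R^d$ is sufficient for all pairs of endpoints in a nonempty open set of parameters. Then, in suitable orthogonal coordinates $(x',x'')$,
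$$U_\lambda=q_\lambda(x')+V(x''),$$
where $q_\lambda$ is a polynomial of degree at most two and $V$ does not depend on $\lambda$.

Section 2 describes the full-control optimum. Section 3 shows that a small gap forces a protocol to approximate the optimal force, and Section 4 shows that a caustic limits such approximations. Sections 5 and 6 prove the main results. Section 7 applies them to the examples of [1].

### 1.3 Note

Section 2 and the Appendix adapt standard optimal transport arguments [11, 12]. The sufficient families in Theorem 2 are instances of scale-invariant driving [13], and the new content of part (a) is that there are no other cases.

Several other ideas have precedents. Caustics of straight-line potential flows are classical [14], as is the use of Wronskian-type determinants to detect finite sums of products [15]. Corollary 3 resembles Ocone's theorem in filtering theory, by which the functions in a finite-dimensional estimation algebra are at most quadratic [16]. Obstacles to low-rank approximation of transport are known for discontinuous solutions [17], whereas the solutions considered here are smooth.

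## 2. The full-control optimum

**Lemma 4.** There is a smooth function $\psi$, periodic on the torus, such that $I+D^2\psi$ is positive definite, $T=\mathrm{id}+\nabla\psi$ is a diffeomorphism, and
$$U_i+\ln\det(I+D^2\psi)=U_f\circ T+\theta\big(2\psi+|\nabla\psi|^2\big)+\text{const}.\tag{5}$$
If the task is analytic, so is $\psi$.

The proof is in the Appendix. By (5), $\psi$ is not constant.

For **all real** $s$, define
$$X_s(y)=y+s\nabla\psi(y),\qquad A=I+sD^2\psi(y),\qquad J(y,s)=\det A.$$
For $s\in[0,1]$ the map $X_s$ is a diffeomorphism, and we set
$$\rho_s^*\circ X_s=\frac{\rho_i}{J},\qquad\psi_s\circ X_s=\psi+\frac s2|\nabla\psi|^2,\qquad v_s^*=\nabla\psi_s,\qquad U_s^*=-\ln\rho_s^*-\theta\psi_s.$$
These solve (2), and $\partial_s\psi_s+\frac12|\nabla\psi_s|^2=0$. Along each straight line,
$$U_s^*(X_s(y))=\ln J(y,s)+p_0(y)+s\,p_1(y),\tag{6}$$
where $p_0=-\ln\rho_i-\theta\psi$ and $p_1=-\theta|\nabla\psi|^2/2$.

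**Lemma 5.** Every protocol with finite gap satisfies
$$G=\int_0^1\!\!\int\rho_s|v_s-v_s^*|^2+\tau D_{\rm KL}(\rho_1|\rho_1^*),\tag{7}$$
where the last term is omitted when $\tau=\infty$.

*Proof.* Along any path $x_s$ of finite action, the Hamilton–Jacobi equation gives
$$\int_0^1|\dot x_s|^2ds=\int_0^1|\dot x_s-v_s^*(x_s)|^2ds+2\psi_1(x_1)-2\psi(x_0).$$
A finite-action solution of the continuity equation is a superposition of integral curves of $v_s$ [12, Theorem 8.2.1]. Average the identity over these curves.

If $\tau=\infty$, the boundary terms do not depend on the protocol. If $\tau<\infty$, Eq. (5) says that $\ln(\rho_1^*/\rho_f)=-2\theta\psi_1+\text{const}$. Hence
$$D_{\rm KL}(\rho_1|\rho_f)=D_{\rm KL}(\rho_1|\rho_1^*)-2\theta\int\psi_1\rho_1+\text{const},$$
and the $\psi_1$ terms cancel in (3). In either case (7) holds up to a constant, which is zero because both sides vanish for $(\rho^*,v^*)$.

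On $\mathbb R^d$ we must also check integrability. The Kantorovich potentials satisfy $\psi\in L^1(\rho_i)$ and $\psi_1\in L^1(\rho_1^*)$. For finite $\tau$, the path identity controls the positive part of $\psi_1$ under $\rho_1$. The entropy inequality controls its negative part, since $\int e^{-2\theta\psi_1}\rho_f<\infty$. ∎

## 3. From work to forces

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the task and on $B$.

**Lemma 6.** For every bounded measurable time-dependent $C^2$ vector field $\chi_s$ supported in $B$,
$$\left|\int_0^1\!\!\int\chi_s\cdot(\nabla U_s-\nabla U_s^*)\,dx\,ds\right|\le CK\sqrt G\,\sup_s\|\chi_s\|_{C^2}.\tag{8}$$

*Proof.* Let $h$ be a $C^1$ function supported in $B$. The function $h_r=h\circ X_s\circ X_r^{-1}$ is transported by $v_r^*$, so
$$\frac d{dr}\int h_r\rho_r=\int\rho_r(v_r-v_r^*)\cdot\nabla h_r.$$
Integrating from $0$ to $s$ and using (7) gives
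$$\left|\int h\,(\rho_s-\rho_s^*)\right|\le C\sqrt G\,\|\nabla h\|_\infty.\tag{9}$$

Put $F_s=\nabla U_s-\nabla U_s^*$ and $\Xi=\chi_s/\rho_s^*$. By (2),
$$F_s=-\nabla\ln(\rho_s/\rho_s^*)-\theta(v_s-v_s^*).\tag{10}$$
The function $\nabla\cdot\Xi+\Xi\cdot\nabla\ln\rho_s^*$ has mean zero under $\rho_s^*$. An integration by parts therefore yields
$$\int\chi_s\cdot F_s=\int(\rho_s-\rho_s^*)\big[\nabla\cdot\Xi+\Xi\cdot\nabla\ln\rho_s^*-\Xi\cdot F_s\big]-\theta\int\rho_s(v_s-v_s^*)\cdot\Xi.$$
Apply (9) to the first term. Then integrate in $s$, using Cauchy–Schwarz and (7). ∎

We say that $U^*$ has **finite rank** if the functions $U_s^*$, $0\le s\le1$, span a finite-dimensional space.

**Lemma 7.** A sufficient family contains every $U_s^*$ up to a constant. Consequently, a sufficient family exists if and only if $U^*$ has finite rank.

*Proof.* We first show that, within a fixed family, $K$ stays bounded as $G\to0$. Constants in this proof may depend on the family.

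Take a smooth cutoff $\zeta\ge0$ that is positive exactly on an open ball $B'\supset\overline B$. On the torus, take $\zeta=1$ and $B'=\mathbb T^d$. Write $\|u\|=\|\nabla u\|_{C^1(B')}$. On the finite-dimensional span of the family,
$$\int\zeta\rho_s^*|\nabla u|^2\ge2c\|u\|^2$$
uniformly in $s$. For small $G$, Eq. (9) on $B'$ and Eq. (2) then give
$$c\|U_s\|^2\le\int\zeta\rho_s|\nabla U_s|^2=\int\rho_s\big[\nabla\cdot(\zeta\nabla U_s)-\theta\zeta\,v_s\cdot\nabla U_s\big]\le C\|U_s\|\big(1+\|v_s-v_s^*\|_{L^2(\rho_s)}\big).$$
By (7), $K\le C$.

Now take protocols with $G\to0$ and a smooth weight $\omega(s)$ of integral one. By (8), applied on every ball,
$$\int\omega\,\nabla U_s\,ds\longrightarrow\int\omega\,\nabla U_s^*\,ds$$
as distributions. The left side lies in the finite-dimensional affine space $\{\nabla U_\lambda\}$, so the limit does too. Concentrating $\omega$ at a point proves the first statement.

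Conversely, if $U^*$ has finite rank, the family spanned by $U_i$, $U_f$ and the $U_s^*$ has a protocol with $G=0$. ∎

## 4. Caustics outside the protocol

Let $\xi=\operatorname{adj}(A)\nabla\psi$, where $\operatorname{adj}$ denotes the adjugate matrix. A **moving fold** is a point $(y_*,s_*)$, with $s_*$ real, at which
$$J=0,\qquad \xi\cdot\nabla_yJ\ne0.\tag{11}$$
Necessarily $s_*\notin[0,1]$.

Given a moving fold, let $e$ be the unit vector along $\nabla\psi(y_*)$, and put $f^*(x,s)=\partial_eU_s^*(x)$. For $s\in[0,1]$, form the matrix of Taylor coefficients
$$M_n(s)=\left[\frac{\partial_e^j\partial_s^kf^*}{j!\,k!}\big(X_s(y_*),s\big)\right]_{0\le j,k<n},$$
with the time derivatives taken at fixed $x$.

**Lemma 8.** If there is a moving fold, there is $c>0$ such that, for every $n$, some $s_n\in[\frac14,\frac34]$ satisfies
$$|\det M_n(s_n)|\ge c^{\,n^2}.$$
In particular, $U^*$ does not have finite rank.

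*Proof.* In the coordinates $(y,s)$, the derivatives $\partial_e$ and $\partial_s|_x$ become $J^{-1}Y_1$ and $J^{-1}Y_2$, where
$$Y_1=(\operatorname{adj}(A)e)\cdot\nabla_y,\qquad Y_2=J\partial_s-\xi\cdot\nabla_y.$$
Both operators act on polynomials in $s$ with coefficients smooth in $y$, and each raises the degree by at most $d-1$.

Put $\alpha_l=Y_lJ$. At the fold, $\alpha_2=-|\nabla\psi|\,\alpha_1\ne0$. For any such polynomial $P$, Eq. (6) and the quotient rule give
$$J^{-1}Y_lU^*=\frac{\alpha_l+J\,Y_l(p_0+sp_1)}{J^2},\qquad J^{-1}Y_l\frac P{J^{2q}}=\frac{J\,Y_lP-2q\,\alpha_lP}{J^{2q+2}}.$$
By induction,
$$\partial_e^j\partial_s^kf^*=\frac{P_{jk}}{J^{2(j+k+1)}},\qquad P_{jk}\equiv(-2)^{j+k}(j+k)!\,\alpha_1^{j+1}\alpha_2^k\pmod J,$$
where $P_{jk}$ is a polynomial in $s$ of degree at most $2d(j+k+1)$.

Every term in the expansion of the determinant has denominator $J^{2n^2}$. Hence
$$\det M_n(s)=\frac{Q_n(s)}{J(y_*,s)^{2n^2}},\qquad\deg Q_n\le2dn^2.$$
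Since $Q_n$ is a polynomial, we may evaluate it at $s_*$. The Pascal matrix $\big[\binom{j+k}j\big]$ has determinant one, so
$$|Q_n(s_*)|=2^{n(n-1)}|\alpha_1|^{n(n+1)/2}|\alpha_2|^{n(n-1)/2}\ge c^{\,n^2}.$$

Chebyshev's growth inequality gives
$$|Q_n(s_*)|\le R^{\deg Q_n}\max_{[1/4,3/4]}|Q_n|,$$
with $R$ depending only on $s_*$. As $J(y_*,\cdot)$ is bounded on this interval, the estimate follows.

If $U^*$ had finite rank, $M_n$ would be singular for all large $n$. ∎

Lemma 8 uses only smoothness. With analyticity, it becomes a bound on the work.

**Proposition 9.** If an analytic task has a moving fold, then (4) holds, with $B$ depending only on the task.

*Proof.* Take $n=2(m+1)$. The function $f^*$ extends holomorphically, with a uniform bound, to polydiscs of fixed radius around the points $(X_s(y_*),s)$, $s\in[\frac14,\frac34]$. Fix a small $r>0$, independent of $m$, and set
$$\widehat M_{jk}=r^{j+k}M_n(s_n)_{jk}.$$
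Cauchy's estimates give $\|\widehat M\|\le C$, and Lemma 8 gives $|\det\widehat M|\ge(cr)^{n^2}$. Order the singular values decreasingly. Then $|\det\widehat M|\le C^{m+1}\sigma_{m+2}^{m+1}$, so
$$\sigma_{m+2}(\widehat M)\ge e^{-C_1m}.\tag{12}$$

We next extract these coefficients with test functions. For $N\ge2n$, choose $\omega_0,\dots,\omega_N$ of the form $(1-z^2)_+^3$ times a polynomial of degree at most $N$, such that
$$\int\omega_j(z)z^l\,dz=\delta_{jl}\qquad(0\le j,l\le N).$$
The coefficients of a polynomial of degree $N$ are at most $C^N$ times its $L^2[-\frac12,\frac12]$ norm. The inverse of the weighted Gram matrix of the monomials therefore has norm at most $C^N$. Thus $\|\omega_j\|_{C^2}\le C_0^N$ for an absolute constant $C_0$.

Choose axes with $e$ first. For a function $f(x,s)$ and $j,k<n$, define
$$\mathcal M[f]_{jk}=\int f\big(X_{s_n}(y_*)+rz,\ s_n+rt\big)\,\omega_j(z_1)\,\omega_0(z_2)\cdots\omega_0(z_d)\,\omega_k(t)\,dz\,dt.$$
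All the spatial cubes involved lie in one fixed $B$. We use three facts.

1. The Taylor polynomial of $f^*$ of total degree $N$ contributes exactly $\widehat M$. The remainder is at most $C(C_2r)^N$ on the cube. Choosing $r$ so that $C_2rC_0^{d+1}\le\frac12$, the entries of $\mathcal M[f^*]-\widehat M$ are at most $C2^{-N}$.
2. By Lemma 6, the entries of $\mathcal M[\partial_eU]-\mathcal M[f^*]$ are at most $C^NK\sqrt G$.
3. By (1), $\mathcal M[\partial_eU]$ has rank at most $m+1$.

Together with (12), these imply
$$e^{-C_1m}\le n\big(C2^{-N}+C^NK\sqrt G\big).$$
Take $N=Lm$, with the constant integer $L$ large enough that the first term on the right is at most half of the left side. This gives (4). ∎

## 5. Toroidal configuration space

On a torus, a moving fold cannot be avoided.

**Lemma 10.** Every nonconstant smooth periodic $\psi$ has a moving fold.

*Proof.* Suppose there is none. We will show that $\int_{\mathbb T^d}|J(y,s)|\,dy$ is independent of $s$. This is impossible: $J$ is a polynomial in $s$ of positive degree wherever $D^2\psi\ne0$, so the integral diverges as $s\to\infty$.

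Jacobi's formula and the Piola identity give $\partial_sJ=\nabla_y\cdot\xi$. Thus, for almost every $s$,
$$\frac d{ds}\int|J|\,dy=\int_{\{J>0\}}\nabla\cdot\xi-\int_{\{J<0\}}\nabla\cdot\xi.\tag{13}$$

Each ordered eigenvalue of $D^2\psi$ is smooth on the open set where it is simple. By Sard's theorem, $-1/s$ is a regular value of all these functions for almost every $s$. Fix such an $s$ and a zero of $J(\cdot,s)$.

- If the eigenvalue $-1/s$ is multiple there, then $\operatorname{adj}A=0$, so $\xi=0$.
- If it is simple, the zero set is locally a smooth hypersurface with $\nabla_yJ\ne0$. Since there is no moving fold, $\xi$ is tangent to this hypersurface.

The flow of $\xi$ therefore preserves the closed set $\{J=0\}$. It must then also preserve $\{J>0\}$ and $\{J<0\}$. The two integrals in (13) are the rates of change of the volumes of these sets under the flow, so both vanish. ∎

*Proof of Theorem 1.* Part (a) follows from Lemmas 7, 8 and 10. The lower bound in (b) follows from Lemma 10 and Proposition 9.

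For the upper bound, note that $U^*$ extends holomorphically to a complex neighborhood of $\mathbb T^d\times[0,1]$. Truncate its Chebyshev series in $s$ at degree $m-3$. Add a correction linear in $s$ to restore the values at $s=0$ and $s=1$. The result $U_s$ satisfies
$$\|U-U^*\|_{C^2(\mathbb T^d\times[0,1])}\le Ce^{-cm}.$$
Its $m-2$ coefficient functions, together with $U_i$ and $U_f$, give $m$ controls. Its stiffness is bounded independently of $m$.

Suppose first that $\tau<\infty$. The two continuity equations and (10) give
$$\frac d{ds}D_{\rm KL}(\rho_s|\rho_s^*)=-\int\rho_s(v_s-v_s^*)\cdot F_s-\theta\int\rho_s|v_s-v_s^*|^2.$$
Integrating and using (7), we obtain $\theta G\le\sqrt G\,\|F\|_\infty$. Hence $G\le\tau^2\|F\|_\infty^2\le Ce^{-cm}$.

If $\tau=\infty$, then $\rho_s\propto e^{-U_s}$. The residual $R_s=\partial_s\rho_s+\nabla\cdot(\rho_sv_s^*)$ has mean zero and is $O(e^{-cm})$. The gradient field $v_s-v_s^*$ solves
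$$\nabla\cdot[\rho_s(v_s-v_s^*)]=-R_s.$$
The densities are uniformly bounded above and below, so the Poincaré inequality and (7) give $G\le Ce^{-cm}$. ∎

## 6. Euclidean configuration space

On $\mathbb R^d$ the straight lines can stay parallel or focus all at once. This leaves room for exact solutions.

*Proof of Theorem 2(a).* By Lemma 7, we must decide when $U^*$ has finite rank.

**Finite rank forces an affine map.** Choose a basis $u_1,\dots,u_n$ of the span from among the analytic functions $U_s^*$. Choose points $y_1,\dots,y_n$ with $\det[u_\mu(y_j)]\ne0$, and let $y_{n+1}$ be arbitrary.

For $s\in[0,1]$, the matrix with rows $(u_1,\dots,u_n,U_s^*)$ evaluated at $X_s(y_j)$ is singular. Expanding along its last column and using (6),
$$\sum_{j=1}^{n+1}\Delta_j(s)\big[\ln J(y_j,s)+p_0(y_j)+sp_1(y_j)\big]=0.\tag{14}$$
The cofactors $\Delta_j$ are real-analytic on the whole real line, and $\Delta_{n+1}(0)\ne0$.

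All roots of $J(y,\cdot)$ are real, so (14) can be continued analytically just above the real axis. Suppose that $s_*$ were a root of $J(y_{n+1},\cdot)$ but not of any $J(y_j,\cdot)$ with $j\le n$. Then (14) would make $\Delta_{n+1}(s)\ln(s-s_*)$ holomorphic at $s_*$, which is impossible.

The eigenvalues of $D^2\psi(y)$ therefore lie in a finite set independent of $y$, and by continuity they are constant. The Laplacian of $\psi$ is then constant, so the entries of $D^2\psi$ are bounded harmonic functions. By Liouville's theorem, $D^2\psi$ is a constant matrix $H$. Splitting $\nabla\psi(0)$ along the range and kernel of $H$ gives the stated form of $T$.

**Which affine transports have finite rank.** Put $y_0$ at the origin. Let $z_l$ be eigencoordinates for the nonzero eigenvalues $\kappa_l$ of $H$, and let $w\in\ker H$. Up to a polynomial of degree at most two, $U_s^*(z,w)$ equals
$$U_i\Big(\big(z_l/(1+s\kappa_l)\big)_l,\ w-sb\Big).\tag{15}$$

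Expand $U_i=\sum_\nu a_\nu(w)z^\nu$ near $z=0$. If (15) has finite rank, its values at fixed $(z,w)$ lie in one finite-dimensional space of functions of $s$. So do all of its Taylor coefficients,
$$s\longmapsto a_\nu(w-sb)\prod_l(1+s\kappa_l)^{-\nu_l}.\tag{16}$$

For fixed $\nu$, the functions $s\mapsto a_\nu(w-sb)$ thus span a finite-dimensional space. This space is closed under $d/ds=-b\cdot\nabla_w$. Hence $p_\nu(b\cdot\nabla)a_\nu=0$ for some nonzero polynomial $p_\nu$, and these functions are entire in $s$.

If $a_\nu\not\equiv0$, then for generic $w$ the function (16) has poles of total order $|\nu|$ at the points $-1/\kappa_l$. Pole orders are bounded in a finite-dimensional space of meromorphic functions. So only finitely many $a_\nu$ are nonzero, and we may take $p=\prod_\nu p_\nu$.

Conversely, assume the three conditions. Each $a_\nu(w-sb)$ is then a combination of finitely many functions $(b\cdot\nabla)^ka_\nu(w)$, with coefficients depending only on $s$. Thus (15) has finite rank. ∎

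*Proof of Theorem 2(b).* If $T$ is not affine, there is a point $y_*$ at which $\psi'\psi''\psi'''\ne0$. At $s_*=-1/\psi''(y_*)$ we have $J=0$ and $\xi\,\partial_yJ=s_*\psi'\psi'''\ne0$. Proposition 9 applies. ∎

*Proof of Corollary 3.* We may assume that $1,U_1,\dots,U_m$ are linearly independent. Let $\mathcal V$ be their span, and let $\mathcal Q\subset\mathcal V$ be the subspace of polynomials of degree at most two.

Fix $\lambda_i$. For each $\lambda_f$, Theorem 2 shows that $\psi$ has degree at most two. Lemma 7 shows that $\theta\psi=U_i-U_0^*+\text{const}$ lies in $\mathcal V$. Thus $\psi\in\mathcal Q$, and (5) gives, modulo constants,
$$U_f=\Phi(\psi):=\big(U_i-2\theta\psi-\theta|\nabla\psi|^2\big)\circ(\mathrm{id}+\nabla\psi)^{-1}.$$

The point values of $\Phi(\psi)$ are analytic on the convex set $\{\psi\in\mathcal Q: I+D^2\psi\succ0\}$. Finitely many differences of these values determine $\lambda_f$ affinely. We therefore have a smooth map from an open subset of $\mathcal Q/\mathbb R$ whose image contains an open subset of $\mathbb R^m$. This forces $\mathcal Q=\mathcal V$.

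Smooth maps between spaces of equal dimension preserve null sets, so $\Phi(\psi)\in U_i+\mathcal V$ on a set of positive measure. By analyticity, this holds on the whole domain. Differentiating at $\psi=0$ gives $\nabla U_i\cdot\nabla u\in\mathcal V$ for all $u\in\mathcal V$. Varying $\lambda_i$, we obtain
$$\nabla u\cdot\nabla u'\in\mathcal V,\qquad\nabla U_{\rm fixed}\cdot\nabla u\in\mathcal V\qquad(u,u'\in\mathcal V).\tag{17}$$

In particular, $q=\sum_\mu|\nabla U_\mu|^2$ lies in $\mathcal V$. Choose orthogonal coordinates $(z,w,x'')$ as follows. First arrange that $q=\sum_lg_lz_l^2+\text{const}$ with $g_l>0$, so that $(w,x'')$ spans the common kernel of the Hessians $D^2U_\mu$. Let $w$ span the components $b_\mu$ of the gradients $\nabla U_\mu$ in this kernel, which are constant vectors. Every element of $\mathcal V$ is then a quadratic in $z$ plus a linear function of $w$.

The operator $\nabla q\cdot\nabla$ multiplies each nonconstant monomial $z^\nu$ by a positive number. By (17) and analyticity, $U_{\rm fixed}-U_{\rm fixed}|_{z=0}$ is therefore a quadratic in $z$ alone.

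Finally, (17) at $z=0$ shows that each $b_\mu\cdot\nabla_wU_{\rm fixed}$ is an affine function of $w$ alone. Hence $U_{\rm fixed}|_{z=0}$ is a quadratic in $w$ plus a function of $x''$. Take $x'=(z,w)$. ∎

## 7. Examples

### 7.1 Linearly biased double well

The central anharmonic example of [1, 3] is
$$U_i=E_0\Big[\tfrac14(x^2-1)^2+x\Big],\qquad U_f=E_0\Big[\tfrac14(x^2-1)^2-x\Big].$$
Suppose that $T(y)=ay+b$ with $a>0$. By (5), $U_f\circ T-U_i$ has degree at most two. Its quartic coefficient forces $a=1$, and its cubic coefficient then forces $b=0$. This makes $\psi$ constant, a contradiction.

Thus, for every $E_0>0$ and every $\tau\in(0,\infty]$, no finite set of smooth controls added to the linear bias closes the gap. Moreover, (4) holds.

### 7.2 Quartic trap

Take $U_i=\lambda_ix^4/4$ and $U_f=\lambda_fx^4/4$, with distinct positive stiffnesses. An affine $T$ would have to be $T(y)=(1+\kappa)y$, where $(1+\kappa)^4=\lambda_i/\lambda_f$. Eq. (5) then reduces to $\theta\kappa(1+\kappa)=0$.

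The single control is therefore sufficient at $\tau=\infty$, and $\mathcal T=\mathcal W_2$. At every finite duration, however, no finite family is sufficient and (4) holds. Equality of the two distances does not imply that the finite-time bound can be reached.

### 7.3 An exact anharmonic task

Keep $U_i=x^4/4$, fix $\kappa>0$ and $\tau<\infty$, and choose the double well
$$U_f=\frac{x^4}{4(1+\kappa)^4}-\frac{\kappa x^2}{\tau(1+\kappa)}.$$
Now $\psi=\kappa y^2/2$ solves (5), and the computation in Lemma 5 certifies that it is optimal. The optimal protocol uses two controls:
$$U_s^*=\frac{x^4}{4(1+s\kappa)^4}-\frac{\kappa x^2}{2\tau(1+s\kappa)}.$$
Its two terms are the geodesic and counterdiabatic parts. As Corollary 3 requires, this exactness does not extend to an open set of endpoints.

## 8. Discussion

The expressivity condition behind exact geodesic-counterdiabatic driving is very restrictive. With finitely many smooth controls entering as in (1), it never holds on a torus. For analytic tasks in Euclidean space, it holds only for affine transport of the potentials listed in Theorem 2. Approximate optimality is much cheaper: for analytic tasks on a torus at bounded stiffness, the best achievable gap decays exponentially in the number of controls, and no faster.

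These results have several limits.

- The control-affine form is essential, since $s\mapsto U_s^*$ is itself a nonlinear one-parameter family.
- The bound (4) weakens as the stiffness grows, and we have not matched the constants in the two exponents.
- The upper bound is proved only on the torus.
- On $\mathbb R^d$ with $d\ge2$, the exponential lower bound is proved only for analytic tasks with a moving fold. We do not know whether every non-affine optimal map there has one.

It would be interesting to find the exact exponential rate. The proof of Lemma 8 suggests that it is governed by the location of the caustics relative to the time span of the protocol.

## Appendix: Regularity of the full-control optimum

We use two published results.

- The optimal map between positive, locally $C^{k,\alpha}$ densities ($k\ge0$, $0<\alpha<1$) is a locally $C^{k+1,\alpha}$ diffeomorphism of the form $\mathrm{id}+\nabla\psi$, with $|y|^2/2+\psi$ convex. This holds on $\mathbb T^d$ with $\psi$ periodic [18], and on $\mathbb R^d$ [19].
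- Smooth solutions of analytic elliptic equations are analytic [20].

For $\tau=\infty$, Eq. (5) is the change-of-variables formula, and these two results prove Lemma 4.

For $\tau<\infty$, a minimizer $\rho_1^*$ of (3) exists by tightness and lower semicontinuity, and it is unique by strict convexity. Let $\pi=(\mathrm{id},T)_\#\rho_i$ and $\ell=\ln(\rho_1^*/\rho_f)$. Write $k(y,x)=\theta\operatorname{dist}(y,x)^2$.

Consider any coupling $\pi'$ with first marginal $\rho_i$ and finite objective. Differentiating the objective along the segment from $\pi$ to $\pi'$ gives
$$\int[k(y,x)+\ell(x)]\,d(\pi'-\pi)\ge0.$$
The choice $\pi'=\rho_i\otimes\rho_f$ shows that $\ell\in L^1(\rho_f)$. In particular, $\rho_1^*>0$ almost everywhere.

Next, redirect the mass leaving an arbitrary set of points $y$ uniformly onto an arbitrary bounded set of positive measure. This gives, for almost every $y$,
$$k(y,Ty)+\ell(Ty)\le u(y):=\operatorname*{ess\,inf}_x\,[k(y,x)+\ell(x)].$$
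The function $u$ is semiconcave and finite, hence continuous. By its definition,
$$\ell\ge\sup_y[u(y)-k(y,\cdot)]$$
almost everywhere. The preceding inequality gives equality $\rho_1^*$-almost everywhere, and hence almost everywhere.

Thus $\ell$ has a semiconvex, locally Lipschitz version, and $\rho_1^*$ is positive and locally Lipschitz. The first cited result now applies. Since $\ell+k(y,\cdot)$ is minimized at $Ty$, we have
$$\nabla\ell=-2\theta\,\nabla\psi\circ T^{-1}.$$
Alternating this identity with the regularity result shows that $\ell$ and $\psi$ are smooth. It also gives $\ell=-2\theta\psi_1+\text{const}$, which is (5).

Finally, (5) is elliptic because $I+D^2\psi$ is positive definite. The second cited result then shows that $\psi$ is analytic for an analytic task. ∎
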